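# A Short Proof That Distance Scores Are Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The distance-score mechanism answers a query privately by favoring outputs that would become correct after a few changes to the database. Johnson and Shmatikov showed that, up to a factor of 2, it separates the correct output from every other output as well as any score that ranks the correct output first.

We prove their theorem at full strength, directly from the recursion that defines the score. The proof compares an extremal counterexample with one of its neighbors. It uses no distances, paths, or group privacy, and it relies on no lemma. The same inequality shows that the factor of 2 cannot be improved for any nonconstant query.

**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications

**General Terms:** Security, Theory

**Keywords:** Differential privacy, exponential mechanism, distance score

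## 1. INTRODUCTION

Many questions about genetic data have answers to which one cannot usefully add noise, such as the identity of a marker or the extent of a correlated region. The exponential mechanism [8] handles such questions by scoring each candidate answer and sampling with a bias toward high scores. Its accuracy depends on how the scores are chosen.

Johnson and Shmatikov [5] proposed a choice that applies to every query, the *distance score*. Their main general result [5, Theorem 9] is that no score which always ranks the correct answer first can give that answer more than twice the lead, after normalizing for sensitivity. This result is our subject. Their other theorems concern particular genetic queries.

The standard route to such a bound has three stages. One identifies the recursively defined score with a Hamming distance, extends the sensitivity bound from neighboring databases to distant ones, and then compares the input with the nearest database that has a given answer.

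**Our contributions.** We replace these stages with a single comparison between neighbors. The recursion and the sensitivity bound are both statements about neighbors, so they can be compared without solving the first or iterating the second. The whole proof is in Section 4.1 and uses only the definitions. Section 5 sets it beside the standard argument and states the limits of the simplification. We also compute the exact optimum that the distance score approximates and deduce that the constant is the best possible.

## 2. TECHNICAL PRELIMINARIES

As in [5], a database consists of $n$ records from a finite set $\mathcal I$, and $\mathcal D=\mathcal I^n$. We write $X\sim Y$, and call $X$ and $Y$ *neighbors*, when they differ in one record. A *query* is a function $f:\mathcal D\to R$, and $f(X)$ is the *answer* of $X$.

**Scores.** A *score* is a function $q:R\times\mathcal D\to\mathbb R$. Its *sensitivity* is

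$$\Delta_q=\sup_{r\in R,\;X\sim Y}|q(r,X)-q(r,Y)|.$$

Whenever we divide by $\Delta_q$, it is understood to be positive and finite. The scores that rank the correct output first, with ties allowed, form the class

$$Q=\{q:\ q(f(X),X)\ge q(r,X)\text{ for all }X\in\mathcal D,\ r\in R\}.$$

**Differential privacy.** A mechanism $\mathcal M$ with finite range is *$\epsilon$-differentially private* [4] if $\Pr[\mathcal M(X)=r]\le e^\epsilon\Pr[\mathcal M(Y)=r]$ for all $r$ and all $X\sim Y$. The exponential mechanism $\mathcal E^\epsilon_{q,\Delta}(X)$ returns $r$ with probability proportional to $e^{\epsilon q(r,X)/(2\Delta)}$. It is $\epsilon$-differentially private whenever $\Delta\ge\Delta_q$ [8].

## 3. DISTANCE-SCORE MECHANISM

The distance score is defined in [5] by the recursion

$$
d(r,X)=\begin{cases}
-1 & \text{(i) if } f(X)\ne r \text{ and some neighbor has answer } r,\\
-1+\max_{Y\sim X}d(r,Y) & \text{(ii) if } f(X)\ne r \text{ and no neighbor has answer } r,\\
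0 & \text{(iii) if } f(X)=r \text{ and some neighbor has another answer},\\
1+\min_{Y\sim X}d(r,Y) & \text{(iv) if } f(X)=r \text{ and every neighbor has answer } r.
\end{cases}\tag{1}
$$

The distance-score mechanism is $\mathcal E^\epsilon_{d,1}$.

To see that (1) has a solution, let $k$ be the least number of records of $X$ that must be replaced to change whether the answer is $r$. Assign $-k$ if $f(X)\ne r$ and $k-1$ otherwise. These values satisfy (1) because a database at distance $k\ge1$ from a set has a neighbor at distance $k-1$ and none closer. Our proofs do not use this formula and apply to any solution of (1).

An output that is never the answer receives the score $-\infty$, and the value of a constant query receives $+\infty$. The lead of the correct output over the incorrect one is then infinite, so the comparison with other scores is trivial. We therefore assume that $f$ is nonconstant and consider only outputs $r$ that it attains, for which $d(r,\cdot)$ is real-valued. Theorem 2 allows any $R$. In the other theorems we take $R=f(\mathcal D)$.

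For completeness, we first verify the basic properties noted in [5]. The proof of the main theorem does not depend on this verification.

**THEOREM 1.** *The score $d(r,X)$ is at least $0$ if $f(X)=r$ and at most $-1$ otherwise, and $\Delta_d=1$. Hence $d\in Q$, and $\mathcal E^\epsilon_{d,1}$ is $\epsilon$-differentially private.*

PROOF. Fix $r$. Among databases with answer $r$, one of lowest score cannot fall under (iv), so its score is $0$. Among the remaining databases, one of highest score cannot fall under (ii), so its score is $-1$.

Now let $X\sim Y$. If neither has answer $r$, then $d(r,X)\ge d(r,Y)-1$, by the signs in case (i) and by the maximum in case (ii). If both have answer $r$, then $d(r,X)\le d(r,Y)+1$, by the signs in case (iii) and by the minimum in case (iv). Exchanging $X$ and $Y$ gives the opposite bounds. If exactly one has answer $r$, the scores are $0$ and $-1$. Such a pair exists because $\mathcal D$ is connected. ∎

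## 4. UTILITY

We prove the main theorem and then draw two consequences.

### 4.1 Comparison with other scores

From a database whose answer is not $r$, the recursion points to a neighbor where the score of $r$ is higher by 1. A competing score, suitably normalized, can gain at most 1 in the same step.

**THEOREM 2** (Johnson and Shmatikov [5, Theorem 9]). *Every $q\in Q$, $D\in\mathcal D$, and $r\in R$ satisfy*

$$d(f(D),D)-d(r,D)\ \ge\ \frac{q(f(D),D)-q(r,D)}{2\Delta_q}.\tag{2}$$

PROOF. A database $X$ minimizing $d(f(X),X)$ falls under (iii), since (iv) would give a neighbor with the same answer and a lower score. Thus $d(f(D),D)\ge0$.

Both sides of (2) vanish if $r=f(D)$. Otherwise, keep $D$ fixed and put

$$h(X)=\frac{q(r,X)-q(f(D),X)}{2\Delta_q}.$$

The right side of (2) is $-h(D)$, so it suffices to show that

$$h(X)\ge d(r,X)\quad\text{whenever } f(X)\ne r.\tag{3}$$

Suppose that $X$ violates (3), with $d(r,X)$ as large as possible. Then some neighbor $Y$ has $h(Y)\ge d(r,X)+1$:

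- In case (i), take $Y$ with $f(Y)=r$. Since $q\in Q$, we have $h(Y)\ge0=d(r,X)+1$.
- In case (ii), take $Y$ attaining the maximum. It has $f(Y)\ne r$ and $d(r,Y)=d(r,X)+1$, so it satisfies (3) by the choice of $X$.

By the definition of $\Delta_q$, the function $h$ changes by at most 1 between neighbors. Hence $h(X)\ge h(Y)-1\ge d(r,X)$, a contradiction. ∎

### 4.2 Probability of the correct output

With twice the privacy budget, the distance score is at least as likely to return the correct output as any competitor, on every database.

**THEOREM 3.** *For every $q\in Q$ and $D\in\mathcal D$,*

$$\Pr[\mathcal E^{2\epsilon}_{d,1}(D)=f(D)]\ \ge\ \Pr[\mathcal E^{\epsilon}_{q,\Delta_q}(D)=f(D)].$$

PROOF. Let $a_r\ge b_r$ be the two sides of (2). The two probabilities are $1/\sum_r e^{-\epsilon a_r}$ and $1/\sum_r e^{-\epsilon b_r}$. ∎

### 4.3 Tightness of the constant

Inequality (3) is attained by a score that concentrates on ruling out one output. No single score can match all such competitors at once.

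**THEOREM 4.** *Let $f$ be any nonconstant query.*

*(a) For every $D$ and $r\ne f(D)$,*

$$\max_{q\in Q}\frac{q(f(D),D)-q(r,D)}{2\Delta_q}=-d(r,D).$$

*(b) Suppose that (2) holds for all $q\in Q$, $D$, and $r$ when $d$ is replaced by a score $\tilde d$ of sensitivity at most 1 and the constant 2 is replaced by $c>0$. Then $c\ge2$.*

PROOF. (a) The upper bound is (3) at $X=D$. For equality, let $v(X)=\max(-d(r,X),0)$ and define

$$q(r,X)=-v(X),\qquad q(t,X)=v(X)\quad\text{for } t\ne r.\tag{4}$$

By Theorem 1, $\Delta_q=1$ and all scores vanish where $f(X)=r$. Elsewhere, the outputs other than $r$ tie for first place. Thus $q\in Q$, and the ratio equals $v(D)=-d(r,D)$.

(b) Choose neighbors $X,Y$ with different answers $s=f(X)$ and $r=f(Y)$. Then $d(r,X)=d(s,Y)=-1$. Applying the hypothesis to the maximizers from (a) gives

$$\frac4c\le\big(\tilde d(s,X)-\tilde d(r,X)\big)+\big(\tilde d(r,Y)-\tilde d(s,Y)\big)\le2.$$

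The last step pairs the terms that have the same output. ∎

## 5. RELATED WORK

The distance score and Theorem 2 are due to Johnson and Shmatikov [5]. Their proof is deferred to a technical report [6] that we were unable to consult, so we cannot rule out an overlap with it.

The closest later work we know is by Asi and Duchi [1]. Their inverse sensitivity mechanism uses the score $\min(d,0)$. They bound the success probability of any $\epsilon$-differentially private mechanism whose most likely output is always correct, and show that their mechanism meets this bound with budget $4\epsilon$ [1, Proposition 2.1 and Corollary 3.1]. Theorem 3 is the corresponding statement for scores. D'Oliveira et al. [3] express exactly optimal mechanisms for binary queries, under homogeneous boundary conditions, in terms of the distance to the boundary.

**The standard argument.** The simplest other proof of Theorem 2 that we know is the usual group-privacy argument for bounds of this kind. For $r\ne f(D)$ it runs as follows.

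1. Solve (1) by induction, to find that $d(f(D),D)\ge0$ and that some $D'$ with answer $r$ lies at Hamming distance $k=-d(r,D)$ from $D$.
2. Show by a second induction, along a path, that replacing $k$ records changes a score by at most $k\Delta_q$.
3. Apply step 2 in both directions:
$$q(f(D),D)\le q(f(D),D')+k\Delta_q\le q(r,D')+k\Delta_q\le q(r,D)+2k\Delta_q.$$

Our proof keeps the observation about the sign. It replaces the distance formula, the database $D'$, the path, and the final chain with one inductive step, phrased as an extremal choice. The saving is modest because the standard argument is already short. A reader who takes steps 1 and 2 for granted needs only the display in step 3, and our claim of simplicity concerns complete proofs from the definitions.

Little room remains for further savings, because Theorem 2 contains step 2 as a special case. Let $f$ be the identity, so that $-d(r,D)$ is the Hamming distance from $D$ to the database $r$. Given $u:\mathcal D\to\mathbb R$ of sensitivity at most 1 with $u(D)>u(r)$, use (4) with $v=\max(u-u(r),0)$. Then $q\in Q$ and $0<\Delta_q\le1$, so (2) yields $u(D)-u(r)\le-d(r,D)$. Every proof of the theorem therefore also proves the bound behind group privacy.

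**Origin of the method.** The extremal step is the classical comparison between a feasible potential and a solution of Bellman's shortest-path equations [2]. In metric terms, the distance to a set is the largest 1-Lipschitz function that vanishes on the set, a special case of McShane's extension [7]. We claim only the direct application of these ideas to (1). We have not seen Theorem 4 stated, but it is elementary and may be folklore.

## 6. CONCLUSION

The near-optimality of the distance score follows from comparing its defining recursion with the sensitivity of a competitor across one pair of neighbors. The resulting bound on the competitor is exact, and no other score achieves a factor better than 2 for any nonconstant query.

These results concern the exact score. When it is replaced by an efficiently computable approximation, as in the genetic queries of [5], the accuracy also depends on the quality of that approximation.
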